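\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\Dep}{\mathcal{D}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sparse Covers for Sums of Locally Dependent Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far sparse covers for sums of indicators extend beyond independence. If $n$ indicators are produced by a classical or quantum circuit of constant depth, fan-in and fan-out, then the possible distributions of their sum have a proper $\epsilon$-cover in total variation distance of size $n\cdot(1/\epsilon)^{O(\log (1/\epsilon))}$. This is optimal already for independent indicators. If the indicators merely have a dependency graph of degree $\Delta\ge3$, sparse covers do not exist. For $\epsilon\le c/\log n$, the logarithm of the size of the smallest cover is then $n^{1/2-1/(2\Delta_*)}$ up to polylogarithmic factors, where $\Delta_*$ is the largest odd integer not exceeding $\Delta$. We also determine the sample complexity of learning in both models, up to logarithmic factors.
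\end{abstract}

\section{Introduction}\label{sec:intro}

Daskalakis and Papadimitriou \cite{DP15} showed that sums of $n$ independent indicators have an $\epsilon$-cover in total variation distance whose size is polynomial in $n$ and quasi-polynomial in $1/\epsilon$. In this paper we ask whether this remains true when each indicator may depend on a few others. There are two standard meanings of this phrase.

Indicators $X_1,\dots,X_n$ are \emph{$k$-local} if they are computed from independent inputs, each $X_i$ reads at most $k$ inputs, and each input is read by at most $k$ of the $X_i$. We also allow the inputs and the measurements to be quantum, as defined in Section~\ref{sec:prelim}. For instance, the outputs of a depth-$d$ circuit of two-qubit gates are $2^d$-local. We write $\Loc_{n,k}$ for the set of distributions of sums of $n$ such indicators.

A graph on $[n]$ is a \emph{dependency graph} for $X_1,\dots,X_n$ if $(X_i)_{i\in A}$ and $(X_i)_{i\in B}$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. We write $\Dep_{n,\Delta}$ for the set of distributions of sums of $n$ indicators that have a dependency graph of maximum degree at most $\Delta$.

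We have $\Loc_{n,k}\subseteq\Dep_{n,k^2}$, and the usual concentration inequalities and central limit theorems treat the two classes alike. Their covers are very different.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $n\ge2$ and $0<\epsilon\le1/2$.
\begin{enumerate}
\item For every $k\ge2$, the set $\Loc_{n,k}$ has a proper $\epsilon$-cover of size
\[ n\cdot(1/\epsilon)^{k^{O(1)}\log(1/\epsilon)}, \]
and can be learned to accuracy $\epsilon$ from $k^{O(1)}\log(1/\epsilon)/\epsilon^2$ samples.
\end{enumerate}
Now fix $\Delta\ge3$. Let $\Delta_*$ be the largest odd integer with $\Delta_*\le\Delta$, and let $\alpha=\frac12-\frac1{2\Delta_*}$. The constants below depend only on $\Delta$.
\begin{enumerate}\setcounter{enumi}{1}
\item The set $\Dep_{n,\Delta}$ has a proper $\epsilon$-cover of size $\exp(O(n^\alpha\log^3(n/\epsilon)))$, and can be learned to accuracy $\epsilon$ from $O(n^\alpha\log^3(n/\epsilon)/\epsilon^2)$ samples.
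\item There is $c>0$ such that the following holds for all large $n$. If $\epsilon\le c/\log n$, every $\epsilon$-cover of $\Dep_{n,\Delta}$ has size at least $\exp(cn^\alpha)$, and learning to accuracy $\epsilon$ requires $cn^\alpha/(\epsilon^2\log n)$ samples. If $\epsilon\le c$, every $\epsilon$-cover has size at least $\exp(cn^{1/2-1/\Delta_*})$.
\end{enumerate}
\end{theorem}

For fixed $k$, the cover in part 1 is optimal up to the constant in the exponent, by the lower bound of \cite{DKS16a} for independent indicators. Thus shallow circuits, even quantum ones, generate essentially no more distributions than independent coins do. Part 1 assumes nothing about the variance or the aperiodicity of the sum.

Parts 2 and 3 give the exponents $\frac13,\frac13,\frac25,\frac25,\frac37,\dots$ for $\Delta=3,4,5,6,7,\dots$. Concentration alone gives the exponent $\frac12$. Comparing the two models separates them by a single statistic.

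\begin{corollary}\label{cor:quantum}
There is $c>0$ such that, for all large $n$, some distribution in $\Dep_{n,3}$ is at distance at least $c$ from the number of ones among $n$ output qubits of every quantum circuit of depth at most $c\log n$, with two-qubit gates and a product input on any number of qubits.
\end{corollary}

Three questions remain open. We do not give an efficient construction of the proper covers. We do not determine the exponent for $\Dep_{n,\Delta}$ when $\epsilon$ is constant. We settle $\Delta=2$ only for sums of variance $\Omega(n)$; see Remark~\ref{rem:two}.

The rest of this section sketches the proof and states its three ingredients, Theorems~\ref{thm:local}, \ref{thm:graph} and~\ref{thm:packing}. Section~\ref{sec:prelim} contains definitions and the known results that we use. Theorems~\ref{thm:main}--\ref{thm:packing} are proved in Sections~\ref{sec:main}--\ref{sec:packing}, in that order, and two lemmas are deferred to Section~\ref{sec:deferred}.

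\subsection{Proof Outline and Additional Results}

Throughout, $S=\sum_iX_i$ has mean $\mu$, variance $\sigma^2$ and characteristic function $\varphi(\theta)=\E e^{i\theta S}$. Suppose that $S$ is concentrated on $N$ consecutive integers, and that $\varphi$ is negligible outside a few arcs of total length $\rho$. Then about $N\rho$ numbers describe the distribution of $S$. For $k$-local indicators we obtain $N\approx\sigma$ and $\rho\approx1/\sigma$.

\begin{theorem}\label{thm:local}
Let $S$ be a sum of $k$-local indicators, where $k\ge2$, and let $\mathcal R_k=\{2\pi a/b: a\in\mathbb Z,\ 1\le b\le26k^4\}$. For all real $\theta$ and all $x>0$,
\begin{align}
|\varphi(\theta)|&\le\exp\left(-\frac{\sigma^2\dist(\theta,\mathcal R_k)^2}{8k^6}\right),\label{eq:localF}\\
\Pr[|S-\mu|\ge x]&\le2\exp\left(-\min\left\{\frac{x^2}{44k^3\sigma^2},\frac{x}{4k^3}\right\}\right).\label{eq:localT}
\end{align}
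\end{theorem}

For dependency graphs, we bound $\varphi$ at all frequencies by one polynomial of low degree. Let $T_v$ be the sum of $X_v$ and the indicators adjacent to it, and define
\[ A(z)=\sum_{v=1}^n\E\big[(X_v-\E X_v)\,z^{T_v}\big]. \]
This real polynomial has degree at most $\Delta+1$, and it satisfies $A(1)=0$ and $A'(1)=\sigma^2$.

\begin{theorem}\label{thm:graph}
Let $X_1,\dots,X_n$ be indicators with a dependency graph of maximum degree at most $\Delta$, where $\Delta\ge2$. For all real $\theta$,
\begin{equation}\label{eq:graphF}
|\varphi(\theta)|\le\exp\left(-\frac{3|A(e^{i\theta})|^2}{4\Delta^3n}\right).
\end{equation}
Moreover, for every $\rho\in(0,1]$ there are $O(1)$ arcs of length $O(\rho)$ outside which
\begin{equation}\label{eq:arcs}
|\varphi(\theta)|\le\exp\big(-c\,\sigma^4\rho^{2\Delta_*}/n\big).
\end{equation}
Here $c>0$ and the implied constants depend only on $\Delta$.
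\end{theorem}

When $\sigma^2$ is of order $n$, this gives $N\approx\sqrt n$ and $\rho\approx n^{-1/(2\Delta_*)}$, whose product is $n^\alpha$. The last ingredient shows that this many degrees of freedom really occur.

\begin{theorem}\label{thm:packing}
For every odd $\Delta\ge3$ there is $c>0$ such that, for all large $n$:
\begin{enumerate}
\item for every $0<\epsilon\le c/\ln n$, the set $\Dep_{n,\Delta}$ contains $\exp(cn^{1/2-1/(2\Delta)})$ distributions at pairwise distance greater than $2\epsilon$, each with Kullback--Leibler divergence at most $c^{-1}\epsilon^2\ln n$ from one fixed Binomial distribution;
\item the set $\Dep_{n,\Delta}$ contains $\exp(cn^{1/2-1/\Delta})$ distributions at pairwise distance greater than $c$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of part 2 shows that the point probabilities of $S$ can be those of a Binomial multiplied by approximately $1+\frac12(-1)^jf(j)$. Here $f$ is any function with values in $[-1,1]$ whose bandwidth is a small multiple of $n^{-1/\Delta}$. The local behavior of the sum can therefore be prescribed separately in polynomially many windows, even when $\Delta=3$.
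\end{remark}

\subsection{Outline of Proof of Theorems~\ref{thm:local} and~\ref{thm:graph}}

For Theorem~\ref{thm:local}, we add up the influences of the inputs on $e^{i\theta S}$. The total is a trigonometric polynomial in $\theta$ of degree $k$, and $\varphi$ is exponentially small in it. Near zero it is comparable to $\sigma^2\theta^2$. The key fact is that its square root is subadditive up to a factor $k$. If it is small at $\theta$, it is therefore small at the first multiples of $\theta$, and this forces $\theta/2\pi$ to be close to a rational with small denominator.

In Theorem~\ref{thm:graph} there are no inputs to condition on. Instead we multiply $e^{i\theta S}$ by many local factors. They are chosen so that the expectation is unchanged while the expected absolute value shrinks. This gives \eqref{eq:graphF}, and \eqref{eq:arcs} for odd $\Delta$ follows by counting the roots of $A$. For even $\Delta$ we gain one order near $\theta=\pi$, because the local factors can be made almost real there.

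\subsection{Outline of Proof of Theorem~\ref{thm:packing}}

It is folklore that fair bits conditioned on their parity have every connected graph as a dependency graph. We let the bias of the parity depend on the bits. Thus we give $x\in\{\pm1\}^n$ the probability $2^{-n}(1+g(x)\prod_vx_v)$.

\smallskip\noindent\textbf{Stage 1:} We take an expander of large girth. It is a dependency graph for this distribution if no monomial of $g$ contains one of certain small forbidden sets.

\smallskip\noindent\textbf{Stage 2:} We would like $g$ to be a combination of the waves $\exp(i\delta\sum_vx_v)$. Deleting the forbidden monomials from such a wave costs $n\delta^\Delta$ in the uniform norm, which is too much for the sharp exponent. We first multiply the wave by phases that cancel these monomials up to order $\delta^{2\Delta}$. Only corrections of odd degree are phases, which is why $\Delta$ must be odd.

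\smallskip\noindent\textbf{Stage 3:} We superpose the corrected waves.

\subsection{Related Work}

The cover of \cite{DP15} has size $n^2+n(1/\epsilon)^{O(\log^2(1/\epsilon))}$. It was motivated by anonymous games and was applied to learning in \cite{DDS12}. Later work treated independent summands with values in $\{0,\dots,k-1\}$ \cite{DDO13,DKS16a}, in a set of basis vectors \cite{DDKT16,DKS16b}, in a sparse set \cite{DLS18}, or in an unbounded set \cite{KSZ22}.

The closest work to ours is that of Diakonikolas, Kane and Stewart \cite{DKS16a}. For independent summands in $\{0,\dots,k-1\}$, small $\epsilon$ and large enough $n$, they show that the smallest cover has size $n(1/\epsilon)^{\Theta(k\log(1/\epsilon))}$. Such sums are sums of $k$-local indicators, and for them the dependence on $k$ in \cite{DKS16a} is better than ours. The passage from Fourier sparsity to covers and learning, our Lemma~\ref{lem:fourier}, is their method.

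Central limit theorems for dependency graphs go back to \cite{Jan88,BR89}. The terms of $A$ are of the kind used at small frequencies in the Stein--Tikhomirov method \cite{Tik80}. Approximations in total variation under dependence, such as \cite{RR15,BX19}, involve a smoothness term that must be bounded separately in each application. Theorems~\ref{thm:local}--\ref{thm:packing} describe how much smoothness comes for free.

Kane, Ostuni and Wu \cite{KOW25} prove local limit estimates for the Hamming weight of classical local samplers, with no bound on fan-out, in order to classify the uniform symmetric distributions that these can produce. Factorizing over disjoint light cones is standard for shallow quantum circuits; see e.g.\ \cite{BGM21}. Concentration for such circuits is known at scale $\sqrt n$ \cite{AM23}, whereas we need scale $\sigma$. Finitely dependent processes that are not local functions of independent inputs were constructed in \cite{AGKV89,HL16}.

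\section{Preliminaries}\label{sec:prelim}

\noindent\emph{Covers and learning:} The total variation distance $\dtv$ is half of the $\ell_1$ distance. An $\epsilon$-cover of a class of distributions is a set that comes within distance $\epsilon$ of every member of the class. It is \emph{proper} if it lies in the class. To \emph{learn} a class to accuracy $\epsilon$ is to output, from independent samples of any member, a distribution that is within $\epsilon$ of it with probability at least $2/3$.

\medskip\noindent\emph{Local indicators:} Take finitely many Hilbert spaces, called \emph{sites}, with unit vectors $\psi_j$, and put $\psi=\bigotimes_j\psi_j$. Let $P_1,\dots,P_n$ be commuting orthogonal projections on the tensor product. Suppose that $P_i$ acts on a set $I_i$ of at most $k$ sites, and that each site lies in at most $k$ of the sets $I_i$. The outcomes of measuring $P_1,\dots,P_n$ in the state $\psi$ are called $k$-local indicators. With $H=\sum_iP_i$, their sum satisfies $\E f(S)=\langle\psi,f(H)\psi\rangle$.

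In the classical case, site $j$ is the $L^2$ space of the $j$th input, $\psi_j$ is the constant function $1$, and $P_i$ is multiplication by $X_i$. For a quantum circuit $U$, we take $P_i=U^*|1\rangle\langle1|_iU$.

\medskip\noindent\emph{Graphs:} We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. For a set $C$ of vertices, $\partial C$ is the set of vertices outside $C$ that have a neighbor in $C$.

\medskip\noindent\emph{Sparse distributions:} Let $I$ be a set of $N$ consecutive integers, let $\Lambda_N=\{2\pi l/N:0\le l<N\}$, and let $0\in\Omega\subseteq\Lambda_N$. The distribution of $S$ is \emph{$(I,\Omega,\epsilon)$-sparse} if
\[ \Pr[S\notin I]\le\epsilon\qquad\text{and}\qquad\sum_{\theta\in\Lambda_N\setminus\Omega}|\varphi(\theta)|^2\le\epsilon^2. \]
The next lemma follows \cite{DKS16a}. We include a proof in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:fourier}
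Any class of $(I,\Omega,\epsilon)$-sparse distributions has a proper $4\epsilon$-cover of size at most $(16|\Omega|/\epsilon^2)^{|\Omega|}$. Given $I$ and $\Omega$, a member of the class can be estimated to within $O(\epsilon)$, with probability $9/10$, from $\lceil|\Omega|/\epsilon^2\rceil$ samples.
\end{lemma}

\subsection{Known Results}

\begin{theorem}[{\cite[Chapter 9]{FMN16}}]\label{thm:cumulants}
If $n$ random variables bounded by $1$ in absolute value have a dependency graph of maximum degree $\Delta$, then the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}(\Delta+1)^{r-1}n$ in absolute value.
\end{theorem}

\begin{theorem}[\cite{Bol80,Bol88}]\label{thm:expander}
For every $\Delta\ge3$ there is $\beta>0$ such that, for every $g_0$ and all large even $n$, some $\Delta$-regular graph on $n$ vertices has girth greater than $g_0$ and satisfies $|\partial C|\ge\beta|C|$ whenever $|C|\le n/2$.
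\end{theorem}

Indeed, a random regular graph expands with probability tending to one, and has girth greater than $g_0$ with probability bounded away from zero.

We also use two classical facts. A class with an $\epsilon$-cover of size $M$ can be learned to accuracy $O(\epsilon)$ from $O(\log M/\epsilon^2)$ samples \cite[Chapter 7]{DL01}. If $f(y)=\int e^{i\delta y}d\nu(\delta)$ for a finite complex measure $\nu$ on $[-\delta_0,\delta_0]$, then $\|f^{(j)}\|_\infty\le\delta_0^j\|f\|_\infty$; this is Bernstein's inequality.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\noindent\textbf{Part 1.} Put $L=\ln(1/\epsilon)$. Suppose that we know $\tau\ge1$ and an integer $\mu_0$ with
\begin{equation}\label{eq:rough}
\tau/4\le\sigma+1\le4\tau,\qquad|\mu-\mu_0|\le4\tau.
\end{equation}
Let $I$ consist of the integers within $k^{C_1}(\tau\sqrt L+L)$ of $\mu_0$, and let $N=|I|$. For a large absolute constant $C_1$, \eqref{eq:localT} gives $\Pr[S\notin I]\le\epsilon$.

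If $\tau\le8+\sqrt L$, take $\Omega=\Lambda_N$, which has $k^{O(1)}L$ elements. Otherwise $\sigma\ge\tau/8$ and $N\le k^{O(1)}\tau\sqrt L$. In this case let $\Omega$ consist of the points of $\Lambda_N$ within $d=k^{C_2}\sqrt L/\tau$ of $\mathcal R_k$. Since $\mathcal R_k$ has $k^{O(1)}$ points modulo $2\pi$, we again have $|\Omega|\le k^{O(1)}L$. Summing \eqref{eq:localF} on both sides of each point of $\mathcal R_k$ gives
\[
\sum_{\theta\in\Lambda_N\setminus\Omega}|\varphi(\theta)|^2
\le k^{O(1)}\sum_{l\ge0}\exp\left(-\frac{\sigma^2(d+2\pi l/N)^2}{4k^6}\right)
\le k^{O(1)}\sqrt L\,\exp\left(-\frac{k^{2C_2-6}L}{256}\right).
\]
The prefactor does not depend on $C_2$, so this is at most $\epsilon^2$ for a large absolute constant $C_2$. Thus $S$ is $(I,\Omega,\epsilon)$-sparse, with $I$ and $\Omega$ determined by $\tau$ and $\mu_0$.

We can always satisfy \eqref{eq:rough} with $\tau\le n$ a power of two and $\mu_0\in[0,n]$ a multiple of $\tau$. There are $O(n)$ such pairs. Applying Lemma~\ref{lem:fourier} to each pair, and rescaling $\epsilon$, gives the cover.

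For learning, \eqref{eq:localT} implies $\E(S-\mu)^4\le k^{O(1)}(\sigma+1)^4$. By Chebyshev's inequality, the empirical mean and variance of $k^{O(1)}$ samples yield a pair satisfying \eqref{eq:rough} with probability $9/10$. We then apply Lemma~\ref{lem:fourier} to fresh samples.

\medskip\noindent\textbf{Part 2.} Now put $L=\ln(n/\epsilon)$, and let constants depend on $\Delta$. Note that $\sigma^2\le(\Delta+1)n/4$. Summing the cumulant series by Theorem~\ref{thm:cumulants} gives
\[ \ln\E e^{t(S-\mu)}\le\sigma^2t^2/2+O(n|t|^3)\qquad\text{for }|t|\le\frac1{4e(\Delta+1)}. \]
Take $t=\pm c/(\sigma+n^{1/3})$. By Markov's inequality, some interval $I$ of $N=O(L(\sigma+n^{1/3}))$ integers has $\Pr[S\notin I]\le\epsilon$.

If $\sigma\le n^{1/3}$, take $\Omega=\Lambda_N$. Then $|\Omega|=O(Ln^\alpha)$, because $\alpha\ge1/3$. Otherwise let $\rho=(CLn/\sigma^4)^{1/(2\Delta_*)}$. If $\rho>1$, again take $\Omega=\Lambda_N$. If $\rho\le1$, let $\Omega$ consist of the points of $\Lambda_N$ in the arcs of Theorem~\ref{thm:graph}. For large $C$, the remaining points contribute at most $Ne^{-2cCL}\le\epsilon^2$. In both of these cases, since $\Delta_*\ge3$,
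\[ |\Omega|=O(1+N\rho)=O\big(L^{7/6}\sigma^{1-2/\Delta_*}n^{1/(2\Delta_*)}\big)=O(L^{7/6}n^\alpha). \]
The set $\Omega$ is always a union of $O(1)$ arcs of $\Lambda_N$, so only $e^{O(L)}$ pairs $(I,\Omega)$ occur. Lemma~\ref{lem:fourier} gives the cover, and the cover gives the learning bound.

\medskip\noindent\textbf{Part 3.} Apply Theorem~\ref{thm:packing} to $\Delta_*$. Distributions at distance greater than $2\epsilon$ need different elements of an $\epsilon$-cover, which gives both bounds on covers. Next, choose a uniformly random member of the first family. A learner identifies it with probability $2/3$, while $m$ samples carry at most $mc^{-1}\epsilon^2\ln n$ nats of information about it. Fano's inequality gives $m=\Omega(n^\alpha/(\epsilon^2\ln n))$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:quantum}]
By Theorem~\ref{thm:packing}, for some constant $\epsilon$ the set $\Dep_{n,3}$ contains $\exp(\Omega(n^{1/6}))$ distributions at pairwise distance greater than $4\epsilon$. The circuits in question are $k$-local with $k=n^{O(c)}$. For small $c$, part 1 gives an $\epsilon$-cover of $\Loc_{n,k}$ of size $\exp(o(n^{1/6}))$. Hence one of the distributions is farther than $\epsilon$ from $\Loc_{n,k}$.
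\end{proof}

\begin{remark}\label{rem:two}
Since $\Dep_{n,1}\subseteq\Loc_{n,2}$, degree one is covered by part 1. For $\Delta=2$ we have $\Delta_*=1$, and the proof of part 2 gives $|\Omega|=O(L^{3/2})$ whenever $\sigma^2=\Omega(n)$. Such sums therefore have covers of size $\exp(O(\log^3(n/\epsilon)))$. All the sums built for Theorem~\ref{thm:packing} have variance $\Omega(n)$, so in this regime the transition occurs exactly between degrees two and three.
\end{remark}

\section{Proof of Theorem~\ref{thm:local}}\label{sec:local}

We may assume that $\sigma>0$. For each site $j$ define
\[ \Pi_j=1-|\psi_j\rangle\langle\psi_j|,\qquad H_j=\sum_{i:\,j\in I_i}P_i,\qquad N_j=\{j\}\cup\bigcup_{i:\,j\in I_i}I_i. \]
Then $|N_j|\le k^2$, and $j'\in N_j$ if and only if $j\in N_{j'}$. The operator $H_j$ acts on $N_j$, and $H-H_j$ commutes with both $H_j$ and $\Pi_j$. For complex $\zeta$ put
\[ v_j(\zeta)=\Pi_je^{\zeta H_j}\psi,\qquad v(\zeta)=\bigoplus_jv_j(\zeta). \]
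For real $\theta$ put $\psi^\theta=e^{i\theta H}\psi$, $q_j(\theta)=\|v_j(i\theta)\|^2$ and $F(\theta)=\|v(i\theta)\|$. The projection
\[ \Pi_j^\theta=e^{-i\theta H}\Pi_je^{i\theta H}=e^{-i\theta H_j}\Pi_je^{i\theta H_j} \]
acts on $N_j$, and $q_j(\theta)=\|\Pi_j^\theta\psi\|^2=\|\Pi_j\psi^\theta\|^2$.

\subsection{The Characteristic Function}

\begin{lemma}\label{lem:F}
For all real $\theta$ and $\theta'$:
\begin{enumerate}
\item[(a)] $|\varphi(\theta)|^2\le\exp(-F(\theta)^2/k^4)$;
\item[(b)] $\sigma\le\|v'(0)\|\le\sqrt k\,\sigma$;
\item[(c)] $F(\theta+\theta')\le F(\theta)+kF(\theta')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $N_j$ meets at most $k^4$ of the sets $N_{j'}$, itself included. So the sites split into $k^4$ classes, within each of which these sets are disjoint. For a class $J$,
\[ |\langle\psi,\psi^\theta\rangle|^2\le\Big\langle\psi^\theta,\prod_{j\in J}(1-\Pi_j)\psi^\theta\Big\rangle=\Big\langle\psi,\prod_{j\in J}(1-\Pi_j^\theta)\psi\Big\rangle=\prod_{j\in J}(1-q_j(\theta)). \]
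The last step uses that $\psi$ is a product. Choose the class with the largest sum of the $q_j(\theta)$.

(b) Let $w=(H-\mu)\psi$, so that $\|w\|=\sigma$. Since $\Pi_j\psi=0$, we have $v_j'(0)=\Pi_jH_j\psi=\Pi_jw$. Hence $\|v'(0)\|^2=\langle w,\sum_j\Pi_jw\rangle$. The operator $\sum_j\Pi_j$ has nonnegative integer spectrum, and its kernel is spanned by $\psi$. Each $P_i\psi$ lies in the span of its eigenspaces for $0,\dots,k$, and $w$ is orthogonal to $\psi$. The claim follows.

(c) Let $E_j=\prod_{j'\in N_j}(1-\Pi_{j'})$. On the sites $N_j$ this is the projection onto a single vector, so $\|\Pi_j^\theta E_j\|=\sqrt{q_j(\theta)}$. Therefore
\[ \sqrt{q_j(\theta+\theta')}=\|\Pi_j^\theta\psi^{\theta'}\|\le\sqrt{q_j(\theta)}+\|(1-E_j)\psi^{\theta'}\|\le\sqrt{q_j(\theta)}+\Big(\sum_{j'\in N_j}q_{j'}(\theta')\Big)^{1/2}. \]
Take $\ell_2$ norms over $j$, noting that each $j'$ occurs at most $k^2$ times.
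\end{proof}

By (c), $F(b\theta)\le bkF(\theta)$ for every positive integer $b$. Apply this to $\theta/b$ and let $b\to\infty$. By (b), we get $F(\theta)\le k^{3/2}\sigma|\theta|$.

The spectrum of $H_j$ lies in $\{0,\dots,k\}$. Hence $v(\zeta)=\sum_{l=0}^kc_le^{l\zeta}$ for some vectors $c_l$, whose sum is $v(0)=0$. Parseval's identity gives $\sum_l\|c_l\|^2\le\pi^2k^3\sigma^2$, so $\sum_l\|c_l\|\le4k^2\sigma$. Expanding the exponentials, we obtain
\begin{align}
\|v(t)\|&\le8k^3\sigma|t|&&\text{for }|t|\le1/k,\label{eq:vsmall}\\
F(\theta)&\ge\sigma|\theta|-2k^4\sigma\theta^2\ge\sigma|\theta|/2&&\text{for }|\theta|\le1/(4k^4).\label{eq:Flarge}
\end{align}

Now let $\theta$ be arbitrary. By Dirichlet's approximation theorem, there are integers $a$ and $1\le b\le26k^4$ with $|b\theta-2\pi a|\le1/(4k^4)$. Since $F$ has period $2\pi$, \eqref{eq:Flarge} gives
\[ bkF(\theta)\ge F(b\theta-2\pi a)\ge\sigma b\,|\theta-2\pi a/b|/2. \]
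Thus $F(\theta)\ge\sigma\dist(\theta,\mathcal R_k)/(2k)$, and (a) yields \eqref{eq:localF}.

\subsection{The Tails}

Let $t$ be real with $|t|\le1/(2k^3)$, and put $M(t)=\E e^{tS}=\|e^{tH/2}\psi\|^2$. Call a vector $u$ \emph{local at $j$} if it is the tensor product of a vector on $N_j$ with the $\psi_{j'}$ for $j'\notin N_j$. Such a vector equals $B\psi$ for an operator $B$ on $N_j$ of norm $\|u\|$.

Let $K$ be the sum of the at most $k^3$ projections $P_i$ for which $I_i$ meets $N_j$. Then $H-K$ commutes with $B$, and so
\begin{equation}\label{eq:localvec}
\|e^{t(H-H_j)/2}u\|=\|e^{t(K-H_j)/2}Be^{-tK/2}e^{tH/2}\psi\|\le e^{1/2}\|u\|\sqrt{M(t)}.
\end{equation}

Order the sites, and put $w_j=\prod_{j'<j}(1-\Pi_{j'})\,\Pi_jw$, where $w=(H-\mu)\psi$ as above. These vectors are orthogonal and sum to $w$. Since $\Pi_jw=\Pi_jH_j\psi$, both $w_j$ and $v_j(t)$ are local at $j$. Using $w_j=\Pi_jw_j$, we get
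\[ M'(t)-\mu M(t)=\sum_j\langle w_j,\Pi_je^{tH}\psi\rangle=\sum_j\langle w_j,e^{t(H-H_j)}v_j(t)\rangle. \]
By \eqref{eq:localvec}, the Cauchy--Schwarz inequality and \eqref{eq:vsmall},
\[ |M'(t)/M(t)-\mu|\le e\sum_j\|w_j\|\,\|v_j(t)\|\le e\sigma\|v(t)\|\le22k^3\sigma^2|t|. \]
Integrating gives $\ln\E e^{t(S-\mu)}\le11k^3\sigma^2t^2$. Markov's inequality with $|t|=\min\{x/(22k^3\sigma^2),1/(2k^3)\}$ proves \eqref{eq:localT}. \qed

\section{Proof of Theorem~\ref{thm:graph}}\label{sec:graph}

Write $z=e^{i\theta}$ and $\xi_v=X_v-\E X_v$. Then $|\xi_v|\le1$ and $\E\xi_v^2\le1/4$.

\begin{lemma}\label{lem:multiplier}
For every complex $\lambda$ with $|\lambda|\le1/2$,
\[ \Delta^3\ln|\varphi(\theta)|\le-\RE\big(\lambda\overline{A(z)}\big)+\sum_v\E\big[\xi_v^2\,(\IM(\lambda z^{-T_v}))^2\big]. \]
\end{lemma}

\begin{proof}
Split the vertices greedily into $\Delta^3$ classes, so that distinct vertices of a class are at distance at least four. Fix a class $J$, and put $Y_v=\lambda\xi_vz^{-T_v}$. For nonempty $J'\subseteq J$,
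\[ \E\Big[z^S\prod_{v\in J'}Y_v\Big]=\lambda^{|J'|}\,\E\Big[z^{S-\sum_{v\in J'}T_v}\prod_{v\in J'}\xi_v\Big]=0. \]
Indeed, for any one $v\in J'$, all factors other than $\xi_v$ depend only on indicators outside $N[v]$. It follows that $\varphi(\theta)=\E[z^S\prod_{v\in J}(1-Y_v)]$.

The sets $N[v]$, $v\in J$, are disjoint and no edge joins two of them. So the $Y_v$ are independent, and
\[ |\varphi(\theta)|\le\prod_{v\in J}\E|1-Y_v|. \]
For $|y|\le1/2$ we have $|1-y|\le1-\RE y+(\IM y)^2$. Hence $\ln|\varphi(\theta)|\le\sum_{v\in J}\E[-\RE Y_v+(\IM Y_v)^2]$. Add these inequalities over all classes.
\end{proof}

Since $|A(z)|\le n/2$, we may take $\lambda=A(z)/n$. This proves \eqref{eq:graphF}.

For \eqref{eq:arcs} we may assume that $\sigma>0$ and, by symmetry, that $0\le\theta\le\pi$. Below, $c$ denotes positive constants depending only on $\Delta$. Factor
\[ A(z)=\sigma^2(z-1)\prod_j\frac{z-r_j}{1-r_j}, \]
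where there are at most $\Delta$ roots $r_j$. Exclude the arcs on which $\theta<\rho$ or some $|z-r_j|<\rho$. Elsewhere,
\begin{equation}\label{eq:factor}
\frac{|z-r_j|}{|1-r_j|}\ge\frac{|z-r_j|}{\theta+|z-r_j|}\ge\frac{\rho}{2\theta}.
\end{equation}

\medskip\noindent\textbf{The case $\theta\le\pi/2$.} If $\IM r_j\le0$, then $|z-r_j|\ge\sin\theta\ge2\theta/\pi$, so the middle term of \eqref{eq:factor} is at least $1/3$. Since $A$ is real, at most $\lfloor\Delta/2\rfloor$ roots have $\IM r_j>0$. Thus $|A(z)|\ge c\sigma^2\theta(\rho/\theta)^{\lfloor\Delta/2\rfloor}\ge c\sigma^2\rho^{\Delta_*}$, and \eqref{eq:graphF} gives \eqref{eq:arcs}.

\medskip\noindent\textbf{The case $\theta>\pi/2$ with $\Delta$ odd.} Here \eqref{eq:factor} gives $|A(z)|\ge c\sigma^2\rho^\Delta$, and \eqref{eq:graphF} again suffices.

\medskip\noindent\textbf{The case $\theta>\pi/2$ with $\Delta$ even.} Put $u=\cos(\theta/2)$ and $B=\IM\big(e^{-i(\Delta+1)\theta/2}A(z)\big)$. Writing $A(z)=\sum_{l=0}^{\Delta+1}a_lz^l$, we have
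\[ B=\sum_la_l\sin\big((2l-\Delta-1)\theta/2\big)=\sin(\theta/2)\,p(u). \]
Each number $2l-\Delta-1$ is odd, so $p$ is an even polynomial of degree at most $\Delta$. Also $p(1)=\sum_la_l(2l-\Delta-1)=2\sigma^2$. Hence
\[ p(u)=2\sigma^2\prod_j\frac{u^2-s_j^2}{1-s_j^2}, \]
with at most $\Delta/2$ factors, where we choose $\RE s_j\ge0$.

Exclude also those $\theta$ for which $u<\rho$ or some $|u-s_j|<\rho$. These form $O(1)$ arcs of length $O(\rho)$. Elsewhere $|u^2-s_j^2|\ge\rho u$. Since $|1-s_j^2|\le1+|u^2-s_j^2|$, each factor has modulus at least $\rho u/2$. Using $u\ge\rho$, we obtain
\[ |B|\ge c\sigma^2\rho^{\Delta-1}u. \]

Apply Lemma~\ref{lem:multiplier} with $\lambda=i\gamma e^{i(\Delta+1)\theta/2}$, where $\gamma$ is real. For odd $m$ we have $|\cos(m\theta/2)|\le|m|u$. So $|\IM(\lambda z^{-T_v})|\le|\gamma|(\Delta+1)u$, and
\[ \Delta^3\ln|\varphi(\theta)|\le-\gamma B+n\gamma^2(\Delta+1)^2u^2/4. \]
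Let $\gamma$ have the sign of $B$ and modulus $c'\sigma^2\rho^{\Delta-1}/(nu)$, where $c'$ is a small constant. Then $|\gamma|\le1/2$, because $u\ge\rho$ and $\sigma^2\le(\Delta+1)n/4$. The right side is at most $-c\sigma^4\rho^{2\Delta-2}/n$, which proves \eqref{eq:arcs}. \qed

\section{Proof of Theorem~\ref{thm:packing}}\label{sec:packing}

Throughout this section $\Delta\ge3$ is odd, and constants depend only on $\Delta$. We may assume that $n$ is even, since we can add an indicator that is always zero. Let $G$ be a graph from Theorem~\ref{thm:expander}, with vertex set $V$ and girth greater than $2\Delta/\beta+10$.

For $x\in\{\pm1\}^V$ write $x_D=\prod_{v\in D}x_v$ and $s=\sum_vx_v$. The indicators will be $X_v=(1-x_v)/2$, so that $S=(n-s)/2$ and $x_V=(-1)^S$. Expectations and $L^2$ norms refer to the uniform distribution of $x$.

\subsection{Details of Stage 1}

A \emph{cut} is a set $\partial C$ with $C$ connected and $1\le|C|\le n/2$. It is \emph{small} if $|\partial C|<2\Delta$. In that case $|C|<2\Delta/\beta$. By the girth condition, $C$ then spans a tree, and no outside vertex has two neighbors in $C$. So a small cut has bounded diameter and satisfies
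\begin{equation}\label{eq:smallcut}
|\partial C|=(\Delta-2)|C|+2\ge\Delta.
\end{equation}

Call a set \emph{forbidden} if it is a small cut, or if it has $2\Delta$ elements and diameter at most $R=4\Delta(1+1/\beta)$. Call a set \emph{admissible} if it contains no forbidden set. Let $\mathcal A$ be the orthogonal projection onto the span of the monomials $x_D$ with $D$ admissible.

\begin{lemma}\label{lem:admissible}
Let $g$ be a real function with $\mathcal Ag=g$ and $\|g\|_\infty\le1$. Then $\mathbb P_g(x)=2^{-n}(1+x_Vg(x))$ is a probability distribution with dependency graph $G$.
\end{lemma}

\begin{proof}
Let $D$ be admissible, and put $U=V\setminus D$. Every vertex has a neighbor in $U$, because each $N(v)$ is a small cut. In particular $U$ is nonempty, so $\E[x_Vg]=0$ and $\mathbb P_g$ is a distribution.

We claim that $U$ is connected. Otherwise its smallest component $C$ gives a cut $\partial C\subseteq D$, which cannot be small. A tour around a spanning tree of $C\cup\partial C$ has length at most $2(1+1/\beta)|\partial C|$. Mark one visit to each vertex of $\partial C$. By averaging, some $2\Delta$ cyclically consecutive marks lie on a stretch of length at most $R$. These form a forbidden subset of $D$, a contradiction.

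Let $A$ and $B$ be disjoint nonempty sets with no edge between them. If $U\subseteq A\cup B$, then $U$ lies in one of them, say in $A$. This is impossible, since the vertices of $B$ have neighbors in $U$. So every monomial $x_U$ of $x_Vg$ contains a coordinate outside $A\cup B$. The marginal of $\mathbb P_g$ on $A\cup B$ is therefore uniform.
\end{proof}

Let $\mathbb Q_g\in\Dep_{n,\Delta}$ be the distribution of $S$ under $\mathbb P_g$. Its Kullback--Leibler divergence from the Binomial distribution $\mathbb Q_0$ is at most the $\chi^2$ divergence of $\mathbb P_g$ from $\mathbb P_0$, which is $\|g\|_2^2$. For any real function $f$ of $s$, testing against $(-1)^Sf$ gives
\begin{equation}\label{eq:test}
2\|f\|_\infty\,\dtv(\mathbb Q_g,\mathbb Q_{g'})\ge\E[(g-g')f].
\end{equation}

\subsection{Details of Stage 2}

The corrections are specified by a combinatorial lemma, proved in Section~\ref{sec:deferred}.

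\begin{lemma}\label{lem:kappa}
There are integers $\kappa_T=O(1)$, for $T\subseteq V$, with the following properties.
\begin{enumerate}
\item If $\kappa_T\ne0$, then $T$ has diameter $O(1)$, $|T|$ is odd, and $\Delta\le|T|<2\Delta$.
\item If $|D|<2\Delta$ and $D$ contains a cut, then $1+\sum_{T\subseteq D}\kappa_T=0$.
\end{enumerate}
\end{lemma}

For complex $t$ define
\[ h_t(x)=\prod_{v\in V}(1+tx_v)\prod_{T:\,\kappa_T\ne0}\big(1+\kappa_Tt^{|T|}x_T\big). \]
Each coordinate occurs in $O(1)$ factors. The next lemma says that $h_t$ is almost fixed by $\mathcal A$, at every point of the cube.

\begin{lemma}\label{lem:project}
If $n|t|^{2\Delta}$ is below a small constant, then $|\mathcal Ah_t(x)/h_t(x)-1|=O(n|t|^{2\Delta})$ for all $x$.
\end{lemma}

\begin{proof}
For $K\subseteq V$, let $\pi_K$ be the projection that keeps the monomials $x_D$ with $D\supseteq K$. Equivalently, $\pi_Kf$ is $x_K$ times the average of $x_Kf$ over the coordinates in $K$. We have $\pi_K\pi_{K'}=\pi_{K\cup K'}$, and $\mathcal A$ is the product of the operators $1-\pi_K$ over all forbidden $K$.

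Let $h_t^K$ be the product of the $O(|K|)$ factors of $h_t$ that involve a coordinate in $K$. Put
\[ w(K)=\pi_Kh_t/h_t=\pi_Kh_t^K/h_t^K. \]
If no factor meets both $K$ and $K'$, then $w(K\cup K')=w(K)w(K')$. Fix $x$, and choose a constant $t_0$ such that all factors are within $1/2$ of $1$ for $|t|\le t_0$. On this disc $w(K)$ is analytic in $t$ and bounded by $2^{O(|K|)}$. It vanishes at $t=0$ to order at least $|K|$, since every occurrence of a coordinate comes with a factor $t$.

Suppose that $K$ contains a forbidden set. We claim that $w(K)$ also vanishes to order at least $2\Delta$. We may assume that $|K|<2\Delta$, so that $K$ contains a small cut. Modulo $t^{2\Delta}$, a term of $h_t^K$ uses at most one set $T$. Sets $T$ disjoint from $K$ have $|T\cup K|\ge2\Delta$. Therefore
\[ \pi_Kh_t^K\equiv\sum_{D\supseteq K,\ |D|<2\Delta}b(D)\,t^{|D|}x_D\pmod{t^{2\Delta}},\qquad b(D)=\mathbf 1[D=K]+\sum_{T:\,T\cup K=D}\kappa_T. \]
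For each such $D$, Lemma~\ref{lem:kappa} gives $\sum_{K\subseteq D'\subseteq D}b(D')=1+\sum_{T\subseteq D}\kappa_T=0$. By induction all the $b(D)$ vanish, which proves the claim. The Schwarz lemma now gives
\begin{equation}\label{eq:weight}
|w(K)|\le2^{O(|K|)}(|t|/t_0)^{\max\{|K|,2\Delta\}}.
\end{equation}

Expand $\mathcal Ah_t/h_t=\sum_{\mathcal K}(-1)^{|\mathcal K|}w(\bigcup\mathcal K)$, where $\mathcal K$ ranges over families of forbidden sets. Say that two forbidden sets are linked if some factor of $h_t$ meets both. The weight $w(\bigcup\mathcal K)$ is a product over the connected components of $\mathcal K$. Hence
\[ |\mathcal Ah_t/h_t-1|\le\exp\Big(\sum_{\mathcal K\ne\emptyset\text{ connected}}\big|w({\textstyle\bigcup}\mathcal K)\big|\Big)-1. \]
The union of a connected family is connected in a fixed power of $G$. So there are at most $n2^{O(m)}$ such unions of size $m$. Each contains $O(m)$ forbidden sets, and thus arises from $2^{O(m)}$ families. By \eqref{eq:weight}, the sum is at most $n\sum_{m\ge1}2^{O(m)}(|t|/t_0)^{\max\{m,2\Delta\}}=O(n|t|^{2\Delta})$.
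\end{proof}

For small complex $\delta$, set $t=i\tan\delta$ and $\Gamma_\delta=(\cos\delta)^n\mathcal Ah_t$. We have $\cos\delta\,(1+tx_v)=e^{i\delta x_v}$, and
\[ \prod_T\big(1+\kappa_Tt^{|T|}x_T\big)=\exp\Big(\sum_T\kappa_Tt^{|T|}x_T+O(n|t|^{2\Delta})\Big). \]
For odd $j$ with $\Delta\le j<2\Delta$, let $W_j=(-1)^{(j-1)/2}\sum_{|T|=j}\kappa_Tx_T$. This function is integer-valued, with $\|W_j\|_\infty=O(n)$ and $\|W_j\|_2=O(\sqrt n)$. By Lemma~\ref{lem:project}, whenever $n|\delta|^{2\Delta}$ is below a small constant,
\begin{equation}\label{eq:wave}
\Gamma_\delta=\exp\Big(i\delta s+i\sum_jW_j\tan^j\delta\Big)(1+r_\delta),\qquad\|r_\delta\|_\infty=O(n|\delta|^{2\Delta}).
\end{equation}
Here $r_\delta(x)$ is analytic in $\delta$. For real $\delta$, the exponential has modulus one.

\subsection{Details of Stage 3}

A Hamming ball of radius $M/4$ in $\{\pm1\}^M$ has at most $2^Me^{-M/8}$ points. So any set of at least $2^{M-1}$ sign vectors contains $e^{M/8}/2$ vectors at pairwise Hamming distance at least $M/4$. We call such a subset a \emph{code}.

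\subsubsection{Proof of Part 1}

Let $\eta$ be a small constant. Put $\delta_0=\eta n^{-1/(2\Delta)}$, $M=\lfloor\delta_0\sqrt n/4\rfloor$, and $\delta_l=4l/\sqrt n$ for $1\le l\le M$. For $\omega\in\{\pm1\}^M$ define
\[ g_\omega=\sum_l\omega_l\RE\Gamma_{\delta_l},\qquad f_\omega=\sum_l\omega_l\cos(\delta_ls). \]
Then $\mathcal Ag_\omega=g_\omega$. The Gram matrix of the cosines has entries $\frac12(\cos^n(\delta_l-\delta_{l'})+\cos^n(\delta_l+\delta_{l'}))$. Since $0\le\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$, its eigenvalues lie in $[1/3,1]$.

We claim that, for a constant $C$, at least half of all $\omega$ satisfy
\begin{equation}\label{eq:good}
\|g_\omega-f_\omega\|_2\le\sqrt M/10,\qquad\|g_\omega\|_\infty,\ \|f_\omega\|_\infty\le C\sqrt{M\ln n}.
\end{equation}
By \eqref{eq:wave}, $\|\Gamma_{\delta_l}-e^{i\delta_ls}\|_2=O(\eta^\Delta)$. So the average of $\|g_\omega-f_\omega\|_2^2$ over $\omega$ is $O(\eta^{2\Delta}M)$. For small $\eta$, the first bound holds for three quarters of all $\omega$.

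For the second bound, apply Cauchy's estimate on the disc $|\delta|\le2\delta_0$. It gives $1+r_\delta(x)=\sum_{m\ge0}a_m(x)(\delta/\delta_0)^m$ with $|a_m(x)|\le2^{1-m}$. Thus $|g_\omega(x)|\le\sum_m2^{1-m}|Z_m(x)|$, where
\[ Z_m(x)=\sum_l\omega_l(\delta_l/\delta_0)^m\exp\Big(i\delta_ls+i\sum_jW_j\tan^j\delta_l\Big). \]
The sum $Z_m$ depends on $x$ only through $s$ and the $W_j$, which jointly take $n^{O(1)}$ values. By Hoeffding's inequality and a union bound, all but an $o(1)$ fraction of the $\omega$ have $|Z_m(x)|=O(\sqrt{M\ln n})$ for all $x$ and all $m\le n$. The terms with $m>n$ contribute at most $2^{1-n}M$. The same union bound, over $s$ alone, controls $f_\omega$. This proves the claim.

Choose a code among the vectors satisfying \eqref{eq:good}. For distinct codewords, $f=f_\omega-f_{\omega'}$ has $\|f\|_2^2\ge M/3$. Hence
\[ \E[(g_\omega-g_{\omega'})f]\ge\|f\|_2\big(\|f\|_2-\sqrt M/5\big)\ge M/5. \]
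Let $\lambda=50C\epsilon\sqrt{(\ln n)/M}$. If $\epsilon\le1/(50C^2\ln n)$, then $\|\lambda g_\omega\|_\infty\le1$, so Lemma~\ref{lem:admissible} applies. By \eqref{eq:test},
\[ \dtv(\mathbb Q_{\lambda g_\omega},\mathbb Q_{\lambda g_{\omega'}})\ge\frac{\lambda M/5}{4C\sqrt{M\ln n}}>2\epsilon. \]
The divergence from $\mathbb Q_0$ is at most $\lambda^2\|g_\omega\|_2^2\le2\lambda^2M=O(\epsilon^2\ln n)$. Since $M=\Omega(n^{1/2-1/(2\Delta)})$, part 1 follows.

\subsubsection{Proof of Part 2}

Now put $\delta_0=\eta n^{-1/\Delta}$. By \eqref{eq:wave}, $\|e^{-i\delta s}\Gamma_\delta-1\|_\infty\le\gamma$ for all complex $|\delta|\le2\delta_0$, where $\gamma=O(\eta^\Delta)$. Cauchy's estimate gives
\[ \Gamma_\delta(x)=e^{i\delta s}\Big(1+\sum_{m\ge0}a_m(x)(\delta/\delta_0)^m\Big),\qquad|a_m(x)|\le\gamma2^{-m}. \]
Let $f(y)=\int e^{i\delta y}d\nu(\delta)$ be real and bounded by $1$, where $\nu$ is a finite complex measure on $[-\delta_0,\delta_0]$. Put $g=\RE\int\Gamma_\delta\,d\nu(\delta)$. Then $\mathcal Ag=g$, and Bernstein's inequality gives
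\begin{equation}\label{eq:realize}
|g(x)-f(s)|\le\sum_m|a_m(x)|\,\delta_0^{-m}|f^{(m)}(s)|\le2\gamma.
\end{equation}

It remains to find many such $f$ that are far apart. The function $\Phi(y)=(\sin y/y)^2$ has spectrum in $[-2,2]$, and $\sum_{l\in\mathbb Z}\Phi(y-\pi l)=1$. Put $M=\lfloor\delta_0\sqrt n/(2\pi)\rfloor$, and define
\[ f_\omega(y)=\sum_{l=1}^M\omega_l\,\Phi(\delta_0y/2-\pi l),\qquad\omega\in\{\pm1\}^M. \]
These functions have the form above. Let $g_\omega$ correspond to $f_\omega$.

On the interval $|y-2\pi l/\delta_0|\le1/\delta_0$, the $l$th copy of $\Phi$ exceeds $0.9$, so $\omega_lf_\omega(y)\ge0.8$. These intervals are disjoint and lie in $[0,2\sqrt n]$. By Stirling's formula, $s$ falls in each of them with probability $\Omega(1/M)$, with an absolute constant. For distinct members of a code we therefore have $\E|f_\omega(s)-f_{\omega'}(s)|\ge c_0$, where $c_0\in(0,1)$ is absolute.

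Choose $\eta$ so that $\gamma\le c_0/8$. By \eqref{eq:realize}, Lemma~\ref{lem:admissible} applies to $g_\omega/2$. Taking the sign of $f_\omega-f_{\omega'}$ as the test function in \eqref{eq:test}, we get
\[ \dtv(\mathbb Q_{g_\omega/2},\mathbb Q_{g_{\omega'}/2})\ge(c_0-4\gamma)/4\ge c_0/8. \]
Since $M=\Omega(n^{1/2-1/\Delta})$, part 2 follows. \qed

\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Reducing $S$ modulo $N$ into $I$ moves its distribution by at most $\epsilon$, and does not change $\varphi$ on $\Lambda_N$. For a function $f$ on $I$ with $\hat f(\theta)=\sum_yf(y)e^{i\theta y}$, the Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{eq:parseval}
\|f\|_1^2\le\sum_{\theta\in\Lambda_N}|\hat f(\theta)|^2.
\end{equation}

Cover the unit disc by at most $16|\Omega|/\epsilon^2$ squares of diameter $\epsilon/\sqrt{|\Omega|}$. Group the distributions according to the squares that contain $\varphi(\theta)$ for $\theta\in\Omega$. By \eqref{eq:parseval}, two members of a group are at distance at most $2\epsilon+\sqrt5\,\epsilon/2\le4\epsilon$. One member of each group forms the cover.

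For estimation, compute the empirical value of $\varphi$ on $\Omega$ from $m$ samples, use zero on the rest of $\Lambda_N$, and invert the transform. By \eqref{eq:parseval}, the expected squared $\ell_1$ distance from the result to the reduced distribution is at most $|\Omega|/m+\epsilon^2\le2\epsilon^2$. Output a distribution on $I$ nearest to the result in $\ell_1$, and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
For an edge $e=uv$ write $\partial e=(N(u)\cup N(v))\setminus\{u,v\}$. By \eqref{eq:smallcut}, the cuts of size at most $2\Delta-2$ are the sets $N(v)$, of size $\Delta$, and the sets $\partial e$, of size $2\Delta-2$. The girth condition implies that:
\begin{enumerate}
\item[(i)] two distinct vertices have at most one common neighbor;
\item[(ii)] if $uv$ is an edge, then two distinct vertices of $N(u)\cup N(v)$ have no common neighbor other than $u$ or $v$;
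\item[(iii)] no edge joins two vertices of $\partial e$.
\end{enumerate}

Orient each edge $e=uv$, choose $a\in N(u)\setminus\{v\}$ and $b\in N(v)\setminus\{u\}$, and put
\[ T_e=\partial e\setminus\{b\},\qquad T_e'=(T_e\setminus\{a\})\cup\{v\}. \]
Both sets have the odd size $2\Delta-3\ge\Delta$. Starting from zero, add $-1$ to each $\kappa_{N(v)}$, add $-1$ to each $\kappa_{T_e}$, and add $+1$ to each $\kappa_{T_e'}$. Let $f(D)=1+\sum_{T\subseteq D}\kappa_T$ for these values. We first show that $f(D)=0$ whenever $|D|\le2\Delta-2$ and $D$ contains a cut.

Suppose that $D\supseteq N(w)$. By (i), $w$ is unique, so it suffices to show that each edge $e=uv$ contributes zero. Assume that $D$ contains a set $T\in\{T_e,T_e'\}$. At most one element of $D$ lies outside $T$, so $T$ contains at least $\Delta-1\ge2$ neighbors of $w$. By (ii), $w\in\{u,v\}$. Since $T$ contains only $\Delta-2$ neighbors of $v$, we have $w=u$. But $N(u)\cup T=T_e\cup T_e'$. So $D$ contains both sets, and their contributions cancel.

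Suppose next that $D=\partial e'$. By (ii), $D$ contains no set $N(w)$. It contains no set $T_e'$ by (iii), since $T_e'$ includes $v$ and a neighbor of $v$. If $T_e\subseteq D$, then $D$ contains two neighbors of $u$, so $u$ is an endpoint of $e'$ by (ii). The set $T_e$ also contains a neighbor $y\ne u$ of $v$. This vertex is not adjacent to $u$, so it is adjacent to the other endpoint of $e'$. By (i), that endpoint is $v$, and $e=e'$. Thus $T_{e'}$ is the only contributing set, and $f(D)=0$.

Finally, for each $D$ of size $2\Delta-1$ that contains a cut, set $\kappa_D=-f(D)$. This gives property 2. It remains to check that $D$ has bounded diameter when $f(D)\ne0$. Let $K\subseteq D$ be a cut. Each set $T$ contributing to $f(D)$ meets $K$, because $|T|+|K|\ge2\Delta>|D|$. So the union $D_0$ of $K$ and all these sets has bounded diameter, and $f(D_0)=f(D)$. If $D_0\ne D$, then $|D_0|\le2\Delta-2$, and hence $f(D)=0$.
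\end{proof}

\end{document}
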